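# What survives the redefinition of predicates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward-HXP (B-HXP) explains a long history of a Reinforcement Learning agent by repeatedly replacing a predicate with a disjunction of probabilistic explanations [12]. We determine what this repetition does to the predicate. For an idle agent with $n$ Boolean features and a fixed probability threshold, the predicate stabilises within $\log_2 n+O(1)$ rounds, and exactly its short clauses survive. The cost of evaluating it first rises and then collapses. After any constant number $t$ of rounds, the problem is complete for level $t$ of the counting hierarchy. After $0.99\log_2 n$ rounds it is hard for every level, and after $\log_2 n+O(1)$ rounds it is polynomial. We also prove that the loss of long clauses affects agents that act in stochastic environments.

## 1 Introduction

An explanation of an Artificial Intelligence model is most useful when it comes with a guarantee. A probabilistic abductive explanation (PAXp) provides one: fixing the features it lists preserves a decision with probability at least $\delta$ [9, 14]. This guarantee concerns a single decision.

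In Reinforcement Learning (RL), the object to be explained is often a whole history. The B-HXP method of Saulières, Cooper and Dupin de Saint-Cyr [12] starts from a predicate that holds at the end of the history. It selects an important recent action, replaces the predicate by the disjunction of all PAXp's of the corresponding state, and continues backwards. Its later predicates are therefore explanations of explanations. Its authors warn that the link with the original predicate can become diluted, and attribute this to their implementation, which keeps only one explanation per round.

This paper asks: *if every explanation is kept and every probability is exact, what remains of a predicate after many redefinitions?* To isolate the effect of redefinition, we first consider an agent that changes nothing. We obtain three results.

- **The limit.** A clause of the first redefined predicate survives exactly when it is falsified by more than a fraction $1-\delta$ of all states. The others disappear in logarithmically many rounds. Choosing $\delta<1$ close to $1$ protects more clauses, but barely delays the loss of the rest.
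- **The complexity.** Successive predicates climb the counting hierarchy, one level per round. Yet their limit can be evaluated in polynomial time. The transition occurs at $(1+o(1))\log_2 n$ rounds.
- **Agents that act.** Long clauses are also lost while the agent works on other features. Moreover, for any policy whose transitions have bounded effects, a predicate without a short clause soon becomes a tautology.

Section 2 recalls B-HXP. Section 3 determines the limit, Section 4 studies complexity and Section 5 treats agents that act. Section 6 discusses related work, and Section 7 gives limitations and open questions.

## 2 Backward HXP (B-HXP)

A state assigns to each feature $f_1,\dots,f_n$ a value in a domain $D_i$, where $2\le |D_i|\le q$. We assume that every assignment is a state, and put $\alpha=1-1/q$. The agent follows a deterministic policy $\pi$ in a Markov Decision Process, and histories are generated by $\pi$. Given a window length $l$, the *utility* $u_d(x)$ is the probability that the predicate $d$ holds after $l$ steps from $x$.

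Unless stated otherwise, $0<\delta<1$ and logarithms are in base 2. We identify truth values with $0$ and $1$, and write $[E]$ for the truth value of $E$.

Given a reference state $s$, called the *anchor*, let $\Delta(x)=\{i: x_i\ne s_i\}$.

**Definition 1 (redefinition [9, 12]).** Let $\kappa$ be a Boolean function with $\kappa(s)=1$. For a set $B$ of features, let $P_\kappa(B)$ be the proportion of the states $x$ with $\Delta(x)\subseteq B$ that satisfy $\kappa$. A set $X$ is a *weak PAXp* if its complement $B$ satisfies $P_\kappa(B)\ge\delta$. A *PAXp* is a subset-minimal weak PAXp. The redefined predicate, called PAXpred in [12], is
$$R_\delta\kappa=\bigvee_{X\text{ a PAXp}}\ \bigwedge_{i\in X}(f_i=s_i).$$

B-HXP starts with a predicate $d_0$ that is true in the final state, which is its anchor. Given $d_t$, it selects the most important action among the $l$ that precede the current anchor. The importance of an action is the expected utility after taking it, minus the average of this quantity over the other actions. The state $s$ in which the selected action was taken becomes the new anchor, and
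$$d_{t+1}=R_\delta\kappa,\qquad\text{where }\kappa(x)=[u_{d_t}(x)\ge u_{d_t}(s)].$$
The process ends at the beginning of the history, or when an anchor has utility $0$.

We call the agent *idle* if $\pi$ leaves every state unchanged. The anchor is then always the same state and $\kappa=d_t$. Hence $d_t=R_\delta^t d_0$.

**Example 1.** Alice's state consists of 31 Boolean features: whether her door is locked, and whether each of her 30 plants is watered. She locks the door, waters every plant and goes to sleep. The history covers the night, during which nothing changes. The predicate $d_0$ is "the door is locked and at most one plant is dry". One would expect the backward analysis of this uneventful night to preserve $d_0$, at least approximately.

## 3 Repeated redefinition

A predicate is *positive* (at $s$) if it can be built from the literals $f_i=s_i$ using $\wedge$, $\vee$ and True. Equivalently, it has the form $[\Delta(x)\in K]$ for a non-empty family $K$ closed under taking subsets. We call $K$ its *family*.

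Each minimal set $Y\notin K$ gives a *prime clause* $\bigvee_{i\in Y}(f_i=s_i)$, which we identify with $Y$. A positive predicate is the conjunction of its prime clauses.

**Lemma 1.** *A state $x$ satisfies $R_\delta\kappa$ iff $P_\kappa(B)\ge\delta$ for some $B\supseteq\Delta(x)$. In particular, $R_\delta\kappa$ is positive. If $d$ is positive with family $K$, then the family of $R_\delta d$ is $\{B:P_d(B)\ge\delta\}$, and it contains $K$.*

*Proof.* Every weak PAXp contains a PAXp, which gives the first statement. If $d$ is positive, then $P_d(B)=\Pr[C\in K]$, where $C\subseteq B$ contains each $i\in B$ independently with probability $1-1/|D_i|$. This probability is non-increasing in $B$ and equals $1$ for $B\in K$. ∎

Thus every predicate is positive after one round, and it suffices to study positive predicates.

**Definition 2 (core).** The *weight* of a set $Y$ is $\omega(Y)=\prod_{i\in Y}(1-1/|D_i|)$, the proportion of states that falsify its clause. A clause is *heavy* if its weight exceeds $1-\delta$. For a positive predicate $d$, $\mathrm{core}_\delta(d)$ is the conjunction of its heavy prime clauses.

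When all domains have size $q$, the heavy clauses are those with at most $w$ literals, where $w=\max\{j:\alpha^j>1-\delta\}$. For Boolean features, $w=0$ if $\delta\le1/2$, $w=1$ if $1/2<\delta\le3/4$, and $w=2$ if $3/4<\delta\le7/8$.

The speed of convergence is governed by
$$g(m)=\max\{b:\Pr[\mathrm{Bin}(b,\alpha)\le m]\ge\delta\}.$$
For fixed $q$ and $\delta$, Chebyshev's inequality gives $g(m)=m/\alpha+O(\sqrt m)$.

**Lemma 2.** *Let $\gamma>1$ and $x_{t+1}=\gamma x_t+O(\sqrt{x_t})$. If $x_0$ exceeds a suitable constant, then $x_t=\Theta(\gamma^t x_0)$, uniformly in $t$ and $x_0$.*

*Proof.* For large $x_0$ we have $x_{t+1}\ge\sqrt\gamma\,x_t$, so $\sum_t x_t^{-1/2}=O(x_0^{-1/2})$. Hence $x_t/(\gamma^tx_0)=\prod_{j<t}(1+O(x_j^{-1/2}))$ lies between two positive constants. ∎

**Proposition 1.** *Fix $q$ and $\delta$. For every positive predicate $d$,*
$$R_\delta^t d=\mathrm{core}_\delta(d)\qquad\text{for all }t\ge\log_{1/\alpha}n+O(1).$$
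*If all domains have size $q$, the worst-case number of rounds is exactly*
$$T(n,\delta)=\min\{t:g^t(w)\ge n\}=\log_{1/\alpha}n+O(1).$$

*Proof.* Let $K_t$ be the family of $R_\delta^td$, and $L$ that of the core. Write $P_t$ for the proportion associated with $R_\delta^td$.

We first show that $K_t\subseteq L$. This holds for $t=0$, so assume it for $t$. A set $B\notin L$ contains a heavy prime clause $Y$ of $d$. The random set $C\subseteq B$ of Lemma 1 contains $Y$ with probability $\omega(Y)>1-\delta$, and then $C\notin K_t$. Thus $P_t(B)<\delta$ and $B\notin K_{t+1}$.

Call a family *$m$-complete* if it contains every member of $L$ of size at most $m$. Suppose that $K_t$ is $m$-complete. Then:

(a) $K_{t+1}$ is $(m+1)$-complete. Let $B\in L\setminus K_t$ have size $m+1$. All its proper subsets lie in $K_t$, so $P_t(B)=1-\omega(B)$. Since $B\notin K_0$, it contains a prime clause $Y$ of $d$. Since $B\in L$, this clause is not heavy. Hence $\omega(B)\le\omega(Y)\le1-\delta$.

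(b) $K_{t+1}$ is $g(m)$-complete. Let $B\in L$ have size at most $g(m)$. The random set $C\subseteq B$ lies in $L$, and has size at most $m$ with probability at least $\delta$.

The family $K_0$ is $0$-complete. Applying (a) a constant number of times, and then (b) with Lemma 2, proves the first statement.

Now let all domains have size $q$. A set of size at most $w$ outside $K_0$ contains a heavy prime clause, so $K_0$ is $w$-complete. By (b), $T(n,\delta)$ rounds suffice. Conversely, $R_\delta$ maps $[|\Delta(x)|\le m]$ to $[|\Delta(x)|\le g(m)]$. The predicate $[|\Delta(x)|\le w]$ has core True and therefore needs $T(n,\delta)$ rounds. Finally, $g(m)\ge m+1$ for $m\ge w$, so Lemma 2 gives the estimate of $T$. ∎

**Example 1 (continued).** Take $\delta=0.7$. The clause "the door is locked" has weight $1/2$ and survives. The clauses "plant $i$ or plant $j$ is watered" have weight $1/4$ and disappear. Iterating $g$ gives:

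| Round | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Dry plants allowed | 1 | 2 | 3 | 5 | 9 | 16 | 30 |

The predicate $d_6$ no longer mentions the plants. Multiplying the six guarantees would suggest that a proportion $0.7^6\approx0.12$ of its states satisfy $d_0$. The true proportion is $31/2^{30}<3\cdot10^{-8}$.

The limit coincides with a known, non-probabilistic kind of explanation. A *distance-restricted abductive explanation* of radius $w$ [10] is a minimal set $X$ such that $d$ holds in every state that agrees with $s$ on $X$ and lies within Hamming distance $w$ of $s$. For positive $d$, this condition says that $X$ meets every prime clause of size at most $w$. So, when domains have equal size, **iterated PAXp's converge exactly to the distance-restricted explanations of radius $w$.**

One might hope to slow the process by letting $\delta$ approach $1$ as $n$ grows. The gain is small.

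**Proposition 2.** *For Boolean features, $\max_{0<\delta<1}T(n,\delta)=\Theta(\log^2n)$.*

*Proof.* We have $2^{-w-1}\le1-\delta<2^{-w}$. Write $m=w+j$ and $b=m+1+e$, with $j,e\ge0$, and let $S=\sum_{i\le e}\binom bi$. Then $\Pr[\mathrm{Bin}(b,1/2)>m]=2^{-b}S$. Hence
$$S\le2^{j+e}\ \Rightarrow\ g(m)\ge b,\qquad\qquad S\ge2^{j+e+1}\ \Rightarrow\ g(m)<b.$$

For the upper bound, let $\ell=\log(n+1)$. If $b\le n$ and $e\le j/\ell$, then $S\le(n+1)^e\le2^j$. So each application of $g$ either reaches $n$ or increases $j$ by at least $1+\lfloor j/\ell\rfloor$. After the first round, $j$ at least doubles every $\lceil\ell\rceil$ rounds. Thus $O(\ell^2)$ rounds suffice.

For the lower bound, take $n$ large, choose $\delta$ so that $w=\lfloor n/2\rfloor$, and let $\ell=\log w$. While $j\le w^{1/4}$, the integer $e=\lceil4(j+1)/\ell\rceil$ is at most $\sqrt w$. Therefore
$$S\ge(w/e)^e\ge2^{e\ell/2}\ge2^{e+e\ell/4}\ge2^{e+j+1}.$$
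So $j$ increases by at most $e$, and $j+1+\ell/4$ is multiplied by at most $1+4/\ell$. Starting from $j=0$, it takes $\Omega(\ell^2)$ rounds to exceed $w^{1/4}$. ∎

## 4 Complexity of the intermediate predicates

In this section, features are Boolean and $\delta\in(0,1)$ is any fixed rational. We identify a state $x$ with the set $\Delta(x)$, and write $\mathrm{Bin}(b)$ for $\mathrm{Bin}(b,1/2)$.

**Definition 3.** For a function $t(n)$, the problem $\mathrm{Redef}[t]$ takes a formula $d$ built with $\wedge$ and $\vee$ from the literals $f_i=s_i$ $(1\le i\le n)$, and a state $x$. It asks whether $x$ satisfies $R_\delta^{t(n)}d$.

B-HXP must solve this problem to compute its scores, even if it never writes down a predicate. Indeed, give the idle agent one alternative action, leading to $x$. The importance of remaining idle, for the predicate $d_t$, is then $1-d_t(x)$.

The counting hierarchy has levels $\mathsf C_1\mathsf P=\mathsf{PP}$, $\mathsf C_2\mathsf P=\mathsf{PP}^{\mathsf{PP}}$, and so on. Each level is obtained from the previous one by a quantifier $\exists^{\ge c}$ ("for at least $c$ values") with a polynomial-time computable threshold. Wagner [13] showed that deciding sentences
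$$\Psi=\exists^{\ge c_r}y_r\cdots\exists^{\ge c_1}y_1\ \varphi(y_1,\dots,y_r),$$
with $\varphi$ a propositional formula, is $\mathsf C_r\mathsf P$-complete under polynomial-time many-one reductions. By padding and removing trivial instances, we may assume that $y_j\in\{0,1\}^N$, that $1\le c_j\le2^N$, that $\varphi$ has size at most $N$, and that $N$ exceeds any given constant.

We will make each round evaluate one quantifier. The environment cannot help, since the agent is idle, so everything must be encoded in one positive formula. We encode it in the sets of a single cardinality. The first lemma tracks this cardinality from one round to the next.

**Lemma 3.** *For every large $m$, one can compute in time polynomial in $m$ an integer $m'=2m+O(\sqrt m)$ and a rational $\theta\in[1/5,4/5]$ with the following properties. Put*
$$F(b)=\Pr[\mathrm{Bin}(b)<m]+\theta\Pr[\mathrm{Bin}(b)=m],\qquad\beta=\Pr[\mathrm{Bin}(m')=m].$$
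*Then $\beta=\Theta(m^{-1/2})$ and $F(m')=\delta$. Moreover, $F(b)\ge\delta+\beta/3$ for $b<m'$, and $F(b)\le\delta-\beta/3$ for $b>m'$.*

*Proof.* Write $F_\theta$ to show the dependence on $\theta\in[0,1]$. Conditioning on the last trial gives
$$F_\theta(b)-F_\theta(b+1)=\tfrac12\big((1-\theta)\Pr[\mathrm{Bin}(b)=m-1]+\theta\Pr[\mathrm{Bin}(b)=m]\big)\ge0.$$
Let $m'$ be the largest $b$ with $F_{3/4}(b)\ge\delta$. Chebyshev's inequality gives $m'=2m+O(\sqrt m)$, and Stirling's formula gives $\beta=\Theta(m^{-1/2})$.

For $b\in\{m'-1,m'\}$, both probabilities in the display are $(1+o(1))\beta$. The difference is thus $(1/2+o(1))\beta$, uniformly in $\theta$. In particular, $0\le F_{3/4}(m')-\delta\le(1/2+o(1))\beta$. The choice $\theta=3/4-(F_{3/4}(m')-\delta)/\beta$ has all the required properties. ∎

The second lemma supplies random bits that are almost independent of cardinality.

**Lemma 4.** *Let $D$ consist of $M$ disjoint blocks, each of size at least $k$, and at least $k$ further elements. Let $C$ be a uniform random subset of $D$, and let $\xi\in\{0,1\}^M$ list the parities of its intersections with the blocks. For every $E\subseteq\{0,1\}^M$ and every integer $m$,*
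$$\big|\Pr[\,|C|=m,\ \xi\in E\,]-2^{-M}|E|\Pr[\,|C|=m\,]\big|\le2^{M-k}.$$

*Proof.* Expand the indicator of $E$ in the characters of $\{0,1\}^M$. The constant coefficient is $2^{-M}|E|$, and the others have modulus at most $1$.

A non-constant character corresponds to a non-empty union $U$ of blocks. The expectation of $(-1)^{|C\cap U|}\,[|C|=m]$ is the coefficient of $z^m$ in
$$\Big(\frac{1-z}2\Big)^{|U|}\Big(\frac{1+z}2\Big)^{|D\setminus U|}.$$
Both exponents are at least $k$. On the unit circle, this polynomial therefore has modulus at most $|(1-z^2)/4|^k\le2^{-k}$. The same bound holds for its coefficients. ∎

**Lemma 5.** *Fix $r\ge1$. Given $\Psi$ as above and $r\le t\le N$, one can construct, in time polynomial in $N$ and $2^t$, a positive formula $d$ on $O(2^tN^{10^r})$ features such that the set of all features satisfies $R_\delta^td$ iff $\Psi$ is true.*

*Proof.* Constants may depend on $r$ and $\delta$. All inequalities are for sufficiently large $N$.

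**Parameters.** Put $Q_r=N$ and $Q_{j-1}=Q_j^{10}$ for $1\le j\le r$. Put $m_0=Q_0$. For $1\le j\le t$, apply Lemma 3 to $m_{j-1}$ to obtain $m_j,\theta_j,F_j,\beta_j$. By Lemma 2, $m_j=\Theta(2^jQ_0)$.

We use $m_t$ features. For each $1\le j\le r$, reserve $N+Q_j^4$ *blocks of generation $j$*, each with $2^tQ_j^5$ features. All blocks are disjoint. They fit because their total size is $O(2^tQ_1^9)$. Let $Z_j$ be the union of the blocks of generations greater than $j$, so that $Z_r=\emptyset$.

For a set $C$, read the parities of its intersections with the blocks of generation $j$ as a string $\hat y_j(C)\in\{0,1\}^N$ and a number $v_j(C)\in[0,1)$ with $Q_j^4$ binary digits. Define
$$\tau_j=\frac{c_j-1/2}{2^N},\qquad\lambda_j(a)=2^{-Q_j^2\,(Q_j+1-\min(a,Q_j))}.$$

**The predicate.** Start from $\varphi_r(C;y_1,\dots,y_r)=\varphi(y_1,\dots,y_r)$. For $j=r,\dots,1$, define $\varphi_{j-1}(C;y_1,\dots,y_{j-1})$ to be
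$$\Big[v_j(C)<\theta_j+\lambda_j(|C\cap Z_j|)\big(\varphi_j(C;y_1,\dots,y_{j-1},\hat y_j(C))-\tau_j\big)\Big].\tag{1}$$
By induction, $\varphi_j$ depends on $C$ only through $C\cap Z_j$. The predicate $d$ has the family
$$K_0=\{C:|C|<m_0\}\cup\{C:|C|=m_0\text{ and }\varphi_0(C)=1\},$$
which is closed under subsets.

Parities, cardinality tests and comparisons with constants have polynomial-size formulas. As $r$ is fixed, so does $\varphi_0$. To obtain a positive formula, we use Berkowitz's device for slice functions [4]. Push negations to the leaves, and replace each literal "$i\in C$" by "$|C\setminus\{i\}|<m_0$". These are equivalent when $|C|=m_0$. Upper bounds on cardinality have positive formulas constructible in polynomial time, by the sorting networks of [1]. Calling the result $\varphi_0^+$, we take
$$d=[|C|<m_0]\vee\big([|C|\le m_0]\wedge\varphi_0^+\big).$$
Let $K_j$ be the family of $R_\delta^jd$.

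**Partial evaluations.** Put $\psi_0=\varphi_0$, and for $1\le j\le r$ put
$$\chi_j(C;y)=\exists^{\ge c_{j-1}}y_{j-1}\cdots\exists^{\ge c_1}y_1\ \varphi_j(C;y_1,\dots,y_{j-1},y),$$
$$\psi_j(C)=\exists^{\ge c_j}y\ \chi_j(C;y),\qquad h_j(C)=2^{-N}\sum_y\chi_j(C;y)-\tau_j.$$
Then $\psi_j(C)=[h_j(C)>0]$ and $2^{-N-1}\le|h_j(C)|\le1$. The function $\psi_r$ is constant and equals the truth value of $\Psi$.

For fixed $C$, expression (1) is a non-decreasing function of the bit $\varphi_j$, so it is the identity or a constant. In both cases it commutes with the counting quantifiers. Hence
$$\psi_{j-1}(C)=\Big[v_j(C)<\theta_j+\lambda_j(|C\cap Z_j|)\big(\chi_j(C;\hat y_j(C))-\tau_j\big)\Big].\tag{2}$$

**Good sets.** Call a set $B$ *$j$-good* if every block $W$, of generation $i$ say, satisfies
$$\big||B\cap W|-2^jQ_i^5\big|\le(3/2)^jQ_i^5\quad\text{if }i\le j,\qquad\quad|B\cap W|\le2^{r+1}Q_i^5\quad\text{if }i>j.$$
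The set of all features is $t$-good.

Let $j\ge1$, let $B$ be $j$-good, and let $C$ be a uniform random subset of $B$. Blocks of generations $i\ge j$ always meet the condition for $C$ to be $(j-1)$-good. For a block of generation $i<j$, a violation requires $|C\cap W|$ to deviate from its mean by more than $\frac14(3/2)^{j-1}Q_i^5$. As $|B\cap W|\le2^{j+1}Q_i^5$, Hoeffding's inequality bounds this probability by $2\exp(-Q_i^5/32)$. There are at most $2Q_i^4$ blocks of generation $i$, so
$$\Pr[C\text{ is not }(j-1)\text{-good}]\le2^{-Q_{\min(j,r)}^4}.\tag{3}$$

**The first $r$ rounds.** We claim that, for $0\le j\le r$ and every $j$-good set $B$,
$$B\in K_j\iff|B|<m_j\ \text{ or }\ \big(|B|=m_j\text{ and }\psi_j(B)=1\big).\tag{4}$$
This is the definition of $K_0$ when $j=0$. Let $j\ge1$ and assume the claim for $j-1$. Write $Q=Q_j$, $m=m_{j-1}$ and $P=\Pr[C\in K_{j-1}]$, where $C$ is a uniform random subset of $B$. By Lemma 1, $B\in K_j$ iff $P\ge\delta$. If $|B|<m$, then (3) gives $P\ge1-2^{-Q^4}\ge\delta$, as required. So assume that $|B|\ge m$.

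Let $A=B\cap Z_j$. This set is empty if $j=r$, and otherwise has size $O(Q_{j+1}^9)$. In both cases $|A|\le Q$. Each block of generation $j$ has at least $Q^5/2$ elements in $B\setminus A$. The set $B\setminus A$ also has at least $Q_0-O(Q_1^9)\ge Q^5$ elements outside these blocks.

Condition on $C\cap A=A'$. By (2), $\psi_{j-1}(C)$ is then a function of the parities of generation $j$. If these were uniform, its mean would be within $2^{-Q^4}$ of $\theta_j+\lambda_j(|A'|)h_j(A')$. Apply Lemma 4 to $B\setminus A$ with target size $m-|A'|$. Its error is at most $2^{N+Q^4-Q^5/2}\le2^{-Q^4}$. Averaging over $A'$, and using (3) and the induction hypothesis, we obtain
$$P=F_j(|B|)+\sum_{A'\subseteq A}\mu(A')\,\lambda_j(|A'|)\,h_j(A')+\varepsilon,\tag{5}$$
where $\mu(A')=\Pr[C\cap A=A',\ |C|=m]$ and $|\varepsilon|\le3\cdot2^{-Q^4}$.

The sum in (5) has absolute value at most $2^{-Q^2}$, whereas $\beta_j\ge N^{-O(1)}$. Lemma 3 therefore proves (4) when $|B|\ne m_j$.

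If $|B|=m_j$, then $F_j(|B|)=\delta$, and we show that the term $A'=A$ decides the comparison. We have
$$\mu(A)=\beta_j\prod_{i=0}^{|A|-1}\frac{m-i}{m_j-i}\ge\beta_j3^{-Q}.$$
This term thus has absolute value at least $\beta_j3^{-Q}2^{-N-1}\lambda_j(|A|)\ge2^{-3Q}\lambda_j(|A|)$. The other terms total at most $2^{-Q^2}\lambda_j(|A|)$ in absolute value, since $|A'|<|A|\le Q$ and $\sum\mu(A')\le1$. Also,
$$|\varepsilon|\le2^{-Q^2(Q+2)}\le2^{-Q^2}\lambda_j(|A|).$$
Hence $P-\delta$ has the sign of $h_j(A)=h_j(B)$. This proves (4).

**The remaining rounds.** We claim that, for $r\le j\le t$:

- if $\Psi$ is true, every $j$-good set of size at most $m_j$ lies in $K_j$;
- if $\Psi$ is false, no $j$-good set of size at least $m_j$ lies in $K_j$.

For $j=r$, this follows from (4). Let $j>r$, and define $P$ as before. In the first case, (3) and induction give
$$P\ge\Pr[\mathrm{Bin}(m_j)\le m_{j-1}]-2^{-N^4}=\delta+(1-\theta_j)\beta_j-2^{-N^4}.$$
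In the second case they give
$$P\le\Pr[\mathrm{Bin}(m_j)<m_{j-1}]+2^{-N^4}=\delta-\theta_j\beta_j+2^{-N^4}.$$
Since $\theta_j\in[1/5,4/5]$ and $\beta_j=\Omega((2^NQ_0)^{-1/2})$, we get $P>\delta$ and $P<\delta$ respectively.

The set of all features is $t$-good and has size exactly $m_t$. It therefore lies in $K_t$ iff $\Psi$ is true. ∎

We can now state the main complexity result.

**Proposition 3.** *For every fixed rational $\delta\in(0,1)$:*

1. *for every constant $t\ge1$, $\mathrm{Redef}[t]$ is $\mathsf C_t\mathsf P$-complete;*
2. *if $t(n)$ is computable in time polynomial in $n$, tends to infinity, and is at most $(1-\eta)\log n$ for some $\eta>0$, then $\mathrm{Redef}[t]$ is hard for every level of the counting hierarchy;*
3. *there is a constant $c_\delta$ such that $\mathrm{Redef}[t]$ is in $\mathsf P$ whenever $t(n)\ge\log n+c_\delta$.*

*Proof.* (1) By Lemma 1, $B\in K_t$ iff at least $\lceil\delta2^{|B|}\rceil$ subsets of $B$ lie in $K_{t-1}$. This gives membership by induction. Hardness is Lemma 5 with $r=t$.

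(2) Fix $r$ and an integer $a>10^r/\eta$. Given $\Psi$, put $n=N^a$. For large $N$ we have $r\le t(n)\le N$. Lemma 5 then runs in polynomial time and uses $O(n^{1-\eta}N^{10^r})\le n$ features. Add dummy features, on which $x$ agrees with $s$, until there are $n$. They have no effect, because membership of $B$ in $K_t$ depends only on the subsets of $B$.

(3) By Proposition 1, it suffices to evaluate the core. A set belongs to the family of the core iff all its subsets of size at most $w$ lie in $K_0$. This takes $O(n^w)$ evaluations of $d$, and $w$ depends only on $\delta$. ∎

## 5 Agents that act

We return to arbitrary finite domains. First consider an agent that has completed one task and is working on another. A state is a pair $(z,y)$. We call $z$ *passive* if, under $\pi$, it never changes and the distribution of the next $y$ depends only on $y$.

Let $d_0=a(z)\wedge e_0(y)$, where $a$ is positive at the value of $z$ in the history. Let $e_1,e_2,\dots$ be obtained from $e_0$ by redefinition on $y$ alone, using the anchors of the run. Let $\delta^+$ be the least value at least $\delta$ among all the proportions $P_\kappa(B)$ of these redefinitions. Put $\delta'=\delta/\delta^+\le1$.

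**Proposition 4.** *If $z$ is passive then, as long as the anchors have positive utility,*
$$(R_{\delta'}^ta)\wedge e_t\ \models\ d_t\ \models\ (R_\delta^ta)\wedge e_t.$$

*Proof.* The case $t=0$ is immediate. Assume the statement for $t$, and put $a^-=R_{\delta'}^ta$ and $a^+=R_\delta^ta$. Passivity gives
$$a^-(z)\,u_{e_t}(y)\le u_{d_t}(z,y)\le a^+(z)\,u_{e_t}(y).$$
At the new anchor, $a^-=a^+=1$, so the two runs use the same positive utility threshold. Their classifiers $\kappa_d$ and $\kappa_e$ therefore satisfy $a^-\wedge\kappa_e\models\kappa_d\models a^+\wedge\kappa_e$. For sets $A$ of $z$-features and $B$ of $y$-features, it follows that
$$P_{a^-}(A)\,P_{\kappa_e}(B)\le P_{\kappa_d}(A\cup B)\le P_{a^+}(A)\,P_{\kappa_e}(B).$$
If $P_{a^-}(A)\ge\delta'$ and $P_{\kappa_e}(B)\ge\delta$, the left side is at least $\delta'\delta^+=\delta$. If the middle term is at least $\delta$, so are both factors on the right. Lemma 1 gives both implications for $t+1$. ∎

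For example, suppose that features are Boolean, $\delta=0.7$ and $y$ has $k$ features. The proportions defining $\delta^+$ are multiples of $2^{-k}$, so $1-\delta'\ge2^{-k}/10$. If every prime clause of $a$ has more than $k+3$ literals, then $\mathrm{core}_{\delta'}(a)$ is True. Propositions 1, 2 and 4 then give $d_t=e_t$ after $O(\log^2n)$ rounds. The completed task is entirely forgotten, whatever the agent does on $y$.

The last result makes no assumption on the policy. It only requires each transition to have a bounded effect.

**Proposition 5.** *Fix $q,\delta,l$ and $c$, and suppose that each transition changes at most $c$ features. Let $\rho$ be the least non-negative integer such that*
$$\Pr[\mathrm{Bin}(\rho+1,1/q)\le2cl]\le1-\delta.$$
*For every redefined predicate $d_t$, either $d_t$ has a prime clause with at most $\rho$ literals, or every predicate computed at least $\log_{1/\alpha}n+O(1)$ rounds later is True.*

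*Proof.* If there is no such clause, then $d_t$ holds at every state within Hamming distance $\rho$ of its anchor. Note that $\rho\ge2cl$, since $\delta>0$.

Suppose that a predicate holds within distance $m\ge\rho$ of its anchor. The next anchor is within distance $cl$ of the current one, and any state moves by at most $cl$ in $l$ steps. Every state within distance $m-2cl$ of the next anchor thus has utility $1$ and satisfies $\kappa$. Hence $P_\kappa(B)\ge\delta$ whenever $|B|\le g(m-2cl)$. By Lemma 1, the next predicate holds within distance $g(m-2cl)$ of its anchor.

For $m\ge\rho$,
$$\Pr[\mathrm{Bin}(m+1,\alpha)>m-2cl]=\Pr[\mathrm{Bin}(m+1,1/q)\le2cl]\le1-\delta.$$
So $g(m-2cl)\ge m+1$, and the radius exceeds any given constant after $O(1)$ rounds. Since $g(m-2cl)=m/\alpha+O(\sqrt m)$, Lemma 2 shows that it reaches $n$ within the stated number of rounds. ∎

The bound $\rho$ is independent of $n$, of the policy and of the length of the history. Once the predicate is True, every importance score is $0$. A run can thus stay informative for more than logarithmically many further rounds only if its current predicate can be falsified by changing a bounded number of features of the anchor.

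## 6 Related work

The closest work is [12], which defines B-HXP, shows that one redefinition can produce an exponentially long disjunction, and studies the counting complexity of a variant with one locally-minimal PAXp per round. It discusses dilution informally.

The complexity of a single probabilistic explanation is well studied. Wäldchen et al. [14] prove that testing one is $\mathsf{PP}$-hard and that deciding whether a small one exists is $\mathsf{NP}^{\mathsf{PP}}$-complete. The case $t=1$ of Proposition 3 is a version of the former result for positive formulas. Later work treats decision trees [2], other restricted classifiers [9] and global explanations [3]. To our knowledge, the iteration of probabilistic explanations to a limit has not been considered.

For $\delta=1$, the disjunction of all explanations is the complete reason of Darwiche and Hirth [8], and a second redefinition at the same state changes nothing. Distance-restricted explanations and their hitting-set duality are studied by Izza et al. [10]. Proposition 1 connects them with PAXp's.

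A closely related operation is the closure used in monotone circuit lower bounds [11, 6, 5], which adds a term when a random extension of it is very likely to be accepted. These works bound the number of terms of a closed function, whereas we study the form of the limit, the number of parallel rounds and their complexity. Our reduction borrows two standard tools: slice functions [4], and parities as a source of random bits when some inputs are fixed [7].

## 7 Conclusion

Repeated redefinition changes a predicate even when nothing happens in the environment. It preserves the heavy clauses and erases all the others in logarithmically many rounds. The limit is easy to evaluate, although the predicates on the way to it are complete for successive levels of the counting hierarchy.

These results concern B-HXP as defined, with all PAXp's and exact proportions. The implementation in [12] keeps one PAXp and uses sampling. For an idle agent and $\delta>1/2$, a conjunction of literals is its own unique locally-minimal PAXp, so the exact one-explanation variant stabilises after one round. Keeping all explanations therefore introduces a form of dilution that this variant avoids.

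We have assumed that every assignment is a state. With constraints between features, as in Connect4, the description of the limit is open. So is the complexity of $\mathrm{Redef}[t]$ in the remaining window, where $t=(1-o(1))\log n$ but $t<T(n,\delta)$.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

[2] M. Arenas, P. Barceló, M. Romero and B. Subercaseaux. On computing probabilistic explanations for decision trees. *NeurIPS*, 2022.

[3] S. Bassan, X. Huang and G. Katz. Unifying formal explanations: a complexity-theoretic perspective. *ICLR*, 2026. arXiv:2602.18160.

[4] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[5] J. Błasiok and L. Meierhöfer. Hardness of clique approximation for monotone circuits. arXiv:2501.09545, 2025.

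[6] B. Cavalar, M. Kumar and B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84, 2022.

[7] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich and R. Smolensky. The bit extraction problem or $t$-resilient functions. *FOCS*, 1985.

[8] A. Darwiche and A. Hirth. On the reasons behind decisions. *ECAI*, 2020.

[9] Y. Izza, X. Huang, A. Ignatiev, N. Narodytska, M. C. Cooper and J. Marques-Silva. On computing probabilistic abductive explanations. *International Journal of Approximate Reasoning* 159, 2023.

[10] Y. Izza, X. Huang, A. Morgado, J. Planes, A. Ignatiev and J. Marques-Silva. Distance-restricted explanations: theoretical underpinnings & efficient implementation. *KR*, 2024. arXiv:2405.08297.

[11] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing* 43, 2014.

[12] L. Saulières, M. C. Cooper and F. Dupin de Saint-Cyr. Backward explanations via redefinition of predicates. *ECAI*, 2024. arXiv:2408.02606.

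[13] K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23, 1986.

[14] S. Wäldchen, J. Macdonald, S. Hauch and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research* 70, 2021.
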